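\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{sectsty}
\usepackage{hyperref}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\uz}{\underline{z}}
\newcommand{\oz}{\overline{z}}

\title{{\Large\bf Monotone elasticities and posted prices:\\ screening with advertisements under independent values}}
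\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform sells a service and receives $k$ from advertisers whenever it shows ads. The user privately knows her valuation and her disutility from ads, which are independent, with continuous densities on intervals and finite means. We show that posted prices are optimal among all mechanisms if each item, sold alone and priced by its margin, meets two requirements. The elasticity of demand is nondecreasing, and the elasticity of the mass of \emph{non-buyers} is nondecreasing below the monopoly price. The second requirement is sharp: if one item violates it, then no posted price menu is optimal for some distribution of the other item that meets both. These results also apply to the classical monopoly problem with two independent goods and constant unit costs. They need neither bounded supports nor the McAfee--McMillan condition. Posted prices are optimal for every $k$ and every valuation distribution meeting the two requirements if and only if the log-odds of ad disutility is concave. In that case, optimal menus can be selected so that a higher $k$ weakly lowers the ad-supported price, raises the ad-free premium, and enlarges the set of types who see ads.
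\end{abstract}

\section{Introduction}

Streaming services, news sites and apps are paid by both users and advertisers. Their price lists are short: typically one plan with ads and one without, sometimes with a reward for watching ads. The technology does not require this. A platform can choose any ad load and withhold any share of its catalog. The lotteries that multidimensional screening often recommends are therefore ordinary products in this market.

\citet{Par} models this as a screening problem with a good, a bad, and a third-party payment $k$ for allocating the bad. That paper tests three common menus against the transformed measure of \citet{DDT} (henceforth DDT) and verifies the tests for a family of uniform distributions. It leaves two questions open. Which properties of demand make posted prices optimal? Does advertising expand monotonically with $k$ beyond the uniform case? The next example shows that independence alone does not answer the first question.

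\begin{example}\upshape
Let $k=3.5$. The valuation is $1$ or $2$, the disutility from ads is $0.5$ or $2.5$, and the four types are equally likely. The best posted prices earn $2.5$, for instance through an ad-free plan at $2$ and an ad-supported plan at $0.5$. Replace the ad-free plan by a plan with half the ads, priced at $0.75$. The two ad-tolerant types are still willing to take the ad-supported plan, and the ad-averse type with valuation $2$ takes the new one. Revenue rises to $(4+4+2.5)/4=2.625$.\footnote{This is a translation of a two-good example presented in \citet{Das}.}
\end{example}

For independent and continuously distributed values, our answer involves two elasticities. Consider selling one item alone, and measure its price by the seller's margin. Let $\alpha$ be the price elasticity of the mass of buyers and $\beta$ that of the mass of non-buyers. The item has \emph{monotone elasticities} (ME) if $\alpha$ is nondecreasing and $\beta$ is nondecreasing below the monopoly price. The first requirement is Marshall's second law of demand. The second determines whether it can pay to supply the item in part.

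If both items satisfy ME, posted prices are optimal among all mechanisms (Theorem~\ref{thm:main}). If one item violates the requirement on $\beta$, then for some ME distribution of the other item no posted price menu is optimal (Proposition~\ref{prop:nec}). So, among distributions that obey Marshall's second law, ME is a maximal domain for the optimality of posted prices.

A change in $k$ translates the distribution of the bad, so we can also ask which distributions support posted prices at every $k$. They do so for all ME valuations exactly when the log-odds of ad disutility is concave (Theorem~\ref{thm:odds}). Under these conditions, advertising expands with $k$ type by type (Theorem~\ref{thm:cs}).

\paragraph{Contribution.}
Net of $k$, the model is the classical problem of a monopolist with two independent goods, and ME gives a criterion for mixed bundling to be optimal in that problem. The criterion is checked one marginal at a time, with no candidate prices. It covers all logistic values, and normal values whenever a single-good monopolist would serve at most half of each market.

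The method does not require the transformed measure to be negative in the interior of the type space. We modify the measure so that it is nonpositive wherever one value lies below its monopoly price, and we leave its sign elsewhere unrestricted. We then show that certain deformations of a set, which we call stretches, preserve nonnegativity of its mass. Every convex set that must be tested is linked to the bundle region by four stretches. The infinite family of optimality conditions thus follows from three first-order conditions.

\subsection{Related Literature}

The question of when a two-good monopolist can dispense with lotteries goes back to \citet{MM}. Their condition on the density, which we call MM, is not sufficient \citep{Tha,MV,Pav}. The closest positive results are the following.

\citet{MV} treat independent values on $[0,1]$ whose densities have nondecreasing elasticity $zf'(z)/f(z)$, under MM. These densities satisfy ME, so Theorem~\ref{thm:main} covers their two-good environment. \citet{MHJ} prove that pure bundling is optimal under nonnegative virtual values and MM. Corollary~\ref{cor:canon} replaces MM by Marshall's second law; neither hypothesis implies the other. \citet{HN} prove the same conclusion for a class of identically distributed goods that includes Pareto values. We cover Pareto values with finite means and different scales and exponents.

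\citet{GK} derive optimal menus for a class of densities on bounded intervals, and \citet{TSN} solve the uniform case on every rectangle in the positive quadrant. \citet{Thi} shows that, with nondecreasing densities, deterministic mechanisms are optimal once one support lies far enough from zero. \citet{BM} study two units sold in sequence under MM and further single-crossing conditions. \citet{Zho} obtains two-tier menus from strong complementarity, and \citet{BC} prove that posted prices are optimal for any number of goods with independent uniform values on $[0,1]$. We know of no earlier condition on the marginals of two additive goods that is both sufficient and necessary in the sense above.

On advertising, \citet{Sat} and \citet{IJK} study menus with one-dimensional types, and \citet{Yan} gives conditions under which a purely wasteful instrument goes unused.

We borrow three ideas. Testing each menu region against convex monotone functions is due to DDT. Passing from test functions to their level sets follows \citet{Par}. Our stretching lemma builds on the link between increasing elasticity and the hazard-rate order of rescaled variables \citep{Lar}.

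\medskip
\noindent Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the results and sketches their proofs. Section~\ref{sec:disc} discusses the assumptions, and Section~\ref{sec:conc} concludes. Full proofs are in the Appendix.

\section{A Model of Ads with Independent Values}\label{sec:model}

A buyer has value $x_1\ge0$ for a good and $x_2\le0$ for a bad. From an allocation $q\in[0,1]^2$ and a payment $t\in\mathbb R$ she obtains $x\cdot q-t$, and the seller obtains $t+kq_2$, where $k\ge0$. We assume throughout that $x_1$ and $x_2$ are \emph{independent} and have finite means. Each $x_i$ has a density that is positive and continuous on an interval $(\underline x_i,\overline x_i)$, possibly unbounded, and zero elsewhere.

Define the \emph{net values} $z=(x_1,x_2+k)$ and the \emph{net payment} $t+kq_2$. The buyer's utility is $z\cdot q$ minus the net payment, which is the seller's revenue. A monopolist with two goods and constant unit costs faces the same problem, with $z_i$ equal to value minus cost. The results of Section~\ref{sec:fixed} do not use the signs of $x_1$ and $x_2$, so they apply to that problem too.

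Let $F_i$, $f_i$ and $(\uz_i,\oz_i)$ be the distribution function, density and support of $z_i$, and let $S_i=1-F_i$. By \citet{Roc}, incentive compatible and individually rational mechanisms correspond to convex utility functions $u\ge0$ with $\nabla u\in[0,1]^2$ almost everywhere. We extend $u$ to $\mathbb R^2$ by letting every $z$ choose from the menu or stay out. Revenue is
\[
\Pi(u)=\E\big[z\cdot\nabla u(z)-u(z)\big],
\]
and \emph{optimal} always means optimal among all such $u$.

Suppose that $k\le|\overline x_2|$. Then $z_2\,\partial_2u\le0$, and each $u(\cdot,z_2)$ is a one-good mechanism. Selling only the good at its monopoly price is therefore optimal \citep{Mye}. From now on $\oz_1,\oz_2>0$.

\begin{defn}[Posted Price Menu]
A \emph{posted price menu} offers $(1,0)$, $(0,1)$ and $(1,1)$ at net prices $p_1$, $p_2$ and $P$, together with $(0,0)$ for free. An infinite price removes the option.
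\end{defn}

The user thus pays $p_g=p_1$ for the ad-free plan, $p_{sb}=P-k$ for the ad-supported plan, and $p_b=p_2-k$ for ads alone. A negative $p_b$ is a reward. Write $a_1=P-p_2$ and $a_2=P-p_1$ for the incremental prices. When $a_i\le p_i$, the types choosing each option are, up to ties,
\begin{align*}
\Z&=\{z_1\le p_1,\ z_2\le p_2,\ z_1+z_2\le P\}&&\text{(nothing)},\\
\W_1&=\{z_1\ge p_1,\ z_2\le a_2\}&&\text{(ad-free plan)},\\
\W_2&=\{z_1\le a_1,\ z_2\ge p_2\}&&\text{(ads alone)},\\
\Y&=\{z_1\ge a_1,\ z_2\ge a_2,\ z_1+z_2\ge P\}&&\text{(ad-supported plan)}.
\end{align*}

\subsection{Monotone Elasticities}

Let $\ell_i=\max\{\uz_i,0\}$, and let $m_i$ be the lowest maximizer of $pS_i(p)$. For $z\in(\ell_i,\oz_i)$ define
\[
\alpha_i(z)=\frac{zf_i(z)}{S_i(z)},\qquad \beta_i(z)=\frac{zf_i(z)}{F_i(z)}.
\]

\begin{defn}[ME]
The net value $z_i$ satisfies \emph{ME} if
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
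\item $\alpha_i$ is nondecreasing on $(\ell_i,\oz_i)$, and
\item $\beta_i$ is nondecreasing on $(\ell_i,m_i)$.
\end{enumerate}
It is \emph{covered} if \textup{(a)} holds and $m_i=\uz_i$.
\end{defn}

A covered item would be sold to every type if it were sold alone. It satisfies (b) vacuously.

\section{Results}\label{sec:results}

We first fix $k$ and give a necessary and a sufficient condition. We then let $k$ vary.

\subsection{Posted Prices at a Given Third-Party Payment}\label{sec:fixed}

The necessary condition uses only the valuation distributions
\begin{equation}\label{eq:test}
F_1(v)=(1-\pi)\frac vL+\pi\Big(\frac vL\Big)^n,\qquad v\in[0,L],
\end{equation}
where $\pi\in(\frac12,1)$ and $L,n$ are positive integers. They satisfy ME, because the density is nondecreasing and $\log F_1$ is convex in $\log v$.

\begin{prop}\label{prop:nec}
Fix the distribution of $z_2$. If a posted price menu is optimal for every $F_1$ of the form \eqref{eq:test}, then $\beta_2$ is nondecreasing on $(\ell_2,m_2)$.
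\end{prop}

\noindent\emph{Proof Sketch.}
Start from optimal posted prices and add a plan with a small ad load, aimed at ad-free subscribers with $z_2\in(t,a_2)$. The first-order gain is proportional to $\int_t^{a_2}F_2(w)\,(\beta_2(w)-\beta_2(a_2))\,dw$. Hence $\beta_2$ cannot be falling at $a_2$. For large $L$ and $n$, varying $\pi$ moves $a_2$ across all of $(\ell_2,m_2)$. See Appendix~\ref{app:nec}.

\medskip
Our main result is that this condition, together with Marshall's second law, is sufficient.

\begin{theorem}\label{thm:main}
If the independent net values $z_1$ and $z_2$ satisfy ME, then a posted price menu is optimal. Its prices can be chosen so that $0\le a_i\le m_i\le p_i$ for $i=1,2$.
\end{theorem}

\noindent\emph{Proof Sketch.}
By approximation, we may assume that $\uz_i<0$ and that $\beta_i$ is strictly increasing below $m_i$. The first-order conditions for the three prices are
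\begin{gather}
\alpha_1(p_1)=1+\beta_2(a_2),\qquad \alpha_2(p_2)=1+\beta_1(a_1),\label{eq:foc}\\
a_1f_1(a_1)S_2(p_2)+a_2f_2(a_2)S_1(p_1)+P\int_{a_1}^{p_1}f_1(v)f_2(P-v)\,dv=\Pr(\Y).\label{eq:focP}
\end{gather}
We show that they have a solution with $a_i\in[0,m_i]$, and that every such solution is optimal.

Let $u^*$ be the utility function of a solution. Raising $\beta_i$ to $\beta_i(a_i)$ below $a_i$, and lowering $\alpha_i$ to $\alpha_i(p_i)$ above $p_i$, can only favor a rival mechanism $u$. This gives a signed measure $\nu$ with $\Pi(u)-\Pi(u^*)\le\int(u-u^*)\,d\nu$. By \eqref{eq:foc}, $\nu$ vanishes on $\W_1\cup\W_2$ and is nonpositive wherever some $z_i\le m_i$. By \eqref{eq:focP}, $\nu(\Y)=0$.

Stretching an upper set away from $(a_1,a_2)$ preserves nonnegativity of its mass. Every sublevel set of $u-u^*$ in $\Y$ is obtained by stretching $\Y$. In turn, $\Y$ is obtained by stretching the complement of any sublevel set of $u$ in $\Z$, within the quadrant above $(a_1,a_2)$. These two facts make the integral nonpositive. See Appendix~\ref{app:main}.

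\medskip
Combining the two results gives an exact characterization.

\begin{cor}\label{cor:iff}
Suppose that $\alpha_2$ is nondecreasing. A posted price menu is optimal for every $z_1$ satisfying ME if and only if $z_2$ satisfies ME.
\end{cor}

\begin{example}\label{ex:ME}\upshape
The following net values satisfy ME, so posted prices are optimal for any independent pair of them (Appendix~\ref{app:ex}).
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Differentiable densities on $(0,\oz)$ with $zf'(z)/f(z)$ nondecreasing.
\item Pareto values with finite mean, and uniform values on $[\uz,\oz]$ with $\oz\le2\uz$.
\item Logistic values with any location and scale.
\item Normal values whose mean is at most $\sqrt{\pi/2}\approx1.25$ standard deviations. Equivalently, the monopoly price excludes at least half of the buyers. No other normal value satisfies ME.
\end{enumerate}
\end{example}

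Theorem~\ref{thm:main} also delivers the menus studied by \citet{Par}. We call a menu \emph{Ad-Tiered} if it offers only the ad-free and ad-supported plans, and \emph{Single-Bundle} if it offers only the latter. Unlike that paper, we do not restrict the range of their prices.

\begin{cor}\label{cor:canon}
If $z_1$ is covered and $z_2$ satisfies ME, an Ad-Tiered menu is optimal. If both are covered, a Single-Bundle menu is optimal.
\end{cor}

\begin{proof}
If $z_i$ is covered, then $a_i\le m_i=\uz_i$, so the other item is almost never taken alone.
\end{proof}

\begin{example}\label{ex:unif}\upshape
Let $x_1$ have any covered distribution and let $x_2$ be uniform on $[-c,0]$. For $0<k\le c$, the function $\beta_2(z)=z/(z+c-k)$ is nondecreasing, so an Ad-Tiered menu is optimal. For $k\ge2c$, $z_2$ is covered, so a Single-Bundle menu is optimal. For $c<k<2c$, $z_2$ violates ME, and posted prices fail for some valuation distribution of the form \eqref{eq:test}.
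\end{example}

\subsection{Varying the Third-Party Payment}

Example~\ref{ex:unif} shows that ME can hold for low and high $k$ and fail in between. We now identify the distributions for which this never happens. Let $\Gamma$ be the distribution function of the disutility $|x_2|$.

\begin{theorem}\label{thm:odds}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item The log-odds $\log\big(\Gamma/(1-\Gamma)\big)$ is concave on the interior of the support of $\Gamma$.
\item A posted price menu is optimal for every $k\ge0$ and every independent valuation $x_1$ satisfying ME.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
The elasticity $\beta_2$ is the slope of the log-odds times the stand-alone profit $zS_2(z)$. Profit is increasing below the monopoly price, so (i) implies ME. Profit is stationary at the monopoly price, so near that price $\beta_2$ moves with the slope of the log-odds. As $k$ varies, the marginal type at the monopoly price passes through the whole support. See Appendix~\ref{app:odds}.

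\medskip
The slope of the log-odds is the hazard rate divided by $\Gamma$. Condition (i) therefore holds for every disutility with a nonincreasing hazard rate, such as the exponential. It also holds for log-logistic disutility.

\begin{theorem}\label{thm:cs}
Suppose that $x_1$ satisfies ME and $\Gamma$ has concave log-odds. One can select an optimal posted price menu for each $k>|\overline x_2|$ so that $p_{sb}$ and $p_b$ are nonincreasing in $k$ and the premium $p_g-p_{sb}$ is nondecreasing in $k$. Up to ties, a type who receives ads at some $k$ receives them at every higher $k$.
\end{theorem}

\noindent\emph{Proof Sketch.}
If $p_{sb}$ rose with $k$, the half-plane above the new bundle price would have strictly more mass under the new measure $\nu$ than under the old one. But its new mass is zero, and its old mass is nonnegative by the stretching argument. See Appendix~\ref{app:cs}.

\subsection{Economic Interpretation}

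Equation \eqref{eq:foc} shows why non-buyers matter. A higher ad-free price drives some subscribers away and moves others to the ad-supported plan, where each yields an extra margin $a_2$. The second effect, per ad-free subscriber, is $\beta_2(a_2)$. It pushes the ad-free price above the stand-alone monopoly price. Since $a_2\ge0$, the premium $p_g-p_{sb}=k-a_2$ is at most the forgone advertising revenue.

A plan with a light ad load creates a second switching point, among more ad-averse subscribers. It can pay only if the gain from switching, per subscriber, is larger somewhere among those users. Requirement (b) rules this out. It is needed only below the monopoly price because the switching point $a_2$ never lies above it.

\section{Discussion}\label{sec:disc}

\subsection{ME and MM}

For independent values, MM reads $3+\sum_i z_if_i'(z_i)/f_i(z_i)\ge0$. It holds for all uniform values, some of which call for lotteries \citep{Pav}. It fails for all logistic values, which never do. Apart from the tails, the two conditions also differ in what they restrict. MM involves the slopes of both densities jointly, whereas ME involves only the elasticities of each marginal.

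\subsection{Scope and Limitations}

Proposition~\ref{prop:nec} is a statement about domains. A distribution that violates (b) makes posted prices suboptimal against some ME partner, and a particular pair outside ME may still admit optimal posted prices. The uniform examples of \citet{Par} include such pairs. For fixed $k$, we do not claim that (a) is necessary above the monopoly price.

Our proofs use independence, two dimensions and a constant $k$. We also allow the seller to pay users and to show ads without the service. The menus in Corollary~\ref{cor:canon} remain optimal if ads can be shown only to subscribers, since they already respect that constraint.

\section{Conclusion}\label{sec:conc}

With two independent values that obey Marshall's second law, the elasticity of non-buyers below the monopoly price marks a maximal domain on which posted prices are optimal. For an ad-supported platform facing ME valuations, the corresponding condition across all advertising payments is concave log-odds of ad disutility. Under it, three prices suffice, and advertising expands monotonically as it becomes more profitable.

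\appendix

\section{Appendix: Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Write $w=z_2$ and drop the index $2$ from $F,S,f,\alpha,\beta,\ell,m$. We may assume $\ell<m$. Call $a\in(\ell,m)$ \emph{stable} if
\begin{equation}\label{eq:stable}
\int_t^aF(w)\big(\beta(w)-\beta(a)\big)\,dw\le0\qquad\text{for all }t\in[\ell,a].
\end{equation}
The stable points form a closed subset of $(\ell,m)$. It suffices to show that every point is stable. Indeed, if $t<a_0$ and $\beta(t)>\beta(a_0)$, then the first $a>t$ with $\beta(a)=\beta(a_0)$ is not stable.

For $\theta\ge0$ define $\Psi_\theta(a)=\E[(w^+-\theta(w-a))\,\I_{w>a}]$, with $\Psi_\theta(\infty)=0$. Then $\Psi_\theta'(a)=\theta S(a)-a^+f(a)$, and
\begin{equation}\label{eq:psi}
\Psi_\theta(a)=aS(a)+(1-\theta)\,\E(w-a)^+\qquad\text{for }a\ge0.
\end{equation}
For $\theta\in(0,1)$, the function $\Psi_\theta$ is strictly increasing up to $\ell$, and $\Psi_\theta(a)<\Psi_\theta(m)$ for $a>m$. Its set of maximizers $M_\theta$ is thus a nonempty compact subset of $[\ell,m]$. Any maximizer $a>\ell$ has $\alpha(a)=\theta$, and hence $a<m$. By \eqref{eq:psi}, the maximizers of $\Psi_2$ on $[0,\infty]$ lie in $[m,\infty]$. Let $p^\circ$ be one of them.

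\medskip\noindent{\bf Step 1: locating the optimal menu.}
Fix $\theta\in(0,1)$ such that $M_\theta=\{a^\circ\}$ with $a^\circ>\ell$. In \eqref{eq:test}, take $\pi=1/(2-\theta)$ and $n=L^2$, and let $L\to\infty$. For each $L$, take an optimal posted price menu.

Deleting options with negative net prices does not lower revenue, so let all prices be nonnegative. We may also assume $P<\infty$ and $P\le p_1+p_2$, as in \citet{BNR}. If $P=\infty$, revenue is clearly at most the sum of the two monopoly profits. If $p_1+p_2<P<\infty$, the payment is almost surely at most
\[
p_1\I_{z_1>p_1}\I_{w<a_2}+a_1\I_{z_1>a_1}\I_{w>a_2}+p_2\I_{w>p_2},
\]
and independence gives the same bound. In both cases, separate monopoly pricing does at least as well. Finally, an infinite $p_1$ can be replaced by $\max\{L,P\}$.

Write $a=P-p_1\le p_2$ and $s=L-p_1$. The buyer takes the good when $z_1>c(w)$, where
\[
c(w)=L-D(w),\qquad D(w)=s+(w-a)^+-(w-p_2)^+.
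\]
With $p_2S(p_2)=0$ for $p_2=\infty$, revenue is
\begin{equation}\label{eq:rev}
\Pi=\E\big[c\,S_1(c)+S_1(c)\,w\,\I_{a<w\le p_2}\big]+p_2S(p_2).
\end{equation}
Note that $2\pi-1=\pi\theta$, and that $pS(p)-\pi\Psi_\theta(p)=(1-\pi)\Psi_2(p)$ by \eqref{eq:psi}.

For a lower bound, consider the menu with $s=L^{-1/2}$, $a=a^\circ$ and $p_2=p^\circ$. Since $L(1-s/L)^n\to0$, for each $w$ we have $S_1(c)\to\pi$ and $cS_1(c)-\pi L+\pi\theta D\to0$. Both integrands in \eqref{eq:rev}, after subtracting $\pi L$ from the first, are bounded by a constant times $1+w^+$. Dominated convergence shows that optimal revenue is at least
\begin{equation}\label{eq:lower}
\pi L+\pi\Psi_\theta(a^\circ)+(1-\pi)\Psi_2(p^\circ)+o(1).
\end{equation}

For an upper bound, return to the optimal menu. If $D\le0$, then $S_1(c)=0$. If $D>0$, then $S_1(c)\le\min\{1,\pi+(1-\pi)D/L\}$ and $cS_1(c)\le\pi L-\pi\theta D$. Hence
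\begin{align}
\Pi\le{}&\pi L\Pr(D>0)-\pi\theta\,\E D^++\pi\,\E\big[w^+\I_{D>0}\,\I_{a<w\le p_2}\big]\notag\\
&+p_2S(p_2)+\E\big[w^+\min\{1,D^+/L\}\big].\label{eq:upper}
\end{align}
The last three terms are bounded. Comparing with \eqref{eq:lower} shows that $\Pr(D\le0)\to0$ and that $\E D^+$ is bounded. The last term therefore tends to zero.

Let $\tilde a=a+\max\{-s,0\}$. Since $D$ is positive somewhere, $\tilde a\le p_2$. Moreover $D^+\ge(w-\tilde a)^+-(w-p_2)^+$, and $D>0$ together with $w>a$ implies $w>\tilde a$. So \eqref{eq:upper} gives
\[
\Pi\le\pi L+\pi\Psi_\theta(\tilde a)+(1-\pi)\Psi_2(p_2)+o(1).
\]
By \eqref{eq:lower}, $\tilde a\to a^\circ$ and $\liminf p_2\ge m$. If $s\le0$, then $\Pr(D\le0)\ge F(\tilde a)$, which tends to $F(a^\circ)>0$. Thus $s>0$ and $a=\tilde a$ for large $L$, and $s\le\E D^+$ is bounded. We conclude that $a\to a^\circ$, and that $0<p_1<L$ and $\ell<a<\min\{m,p_2\}$ for large $L$.

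\medskip\noindent{\bf Step 2: adding a light ad load.}
Fix such an $L$. Let $\psi(w)$ be $1$, $-1$, or $(w-t)^+$ with $t\in[\ell,a)$. For small $\varepsilon>0$, replace the ad-free plan by the one or two plans $(1,\varepsilon\psi')$ that give utility $z_1-p_1+\varepsilon\psi(w)$. They are preferred to the bundle exactly when $w<a_\varepsilon$, where $a_\varepsilon=a+\varepsilon\psi(a)+o(\varepsilon)<p_2$.

Conditional on $w<a_\varepsilon$, revenue is $(c+\varepsilon w\psi'(w))S_1(c)$ with $c=p_1-\varepsilon\psi(w)$. Conditional on $w\in(a_\varepsilon,p_2)$, it is $PS_1(P-w)$. For larger $w$ it is unchanged. The right derivative of revenue at $\varepsilon=0$ is therefore
\[
S_1(p_1)\Big[(\alpha_1(p_1)-1)\int_{-\infty}^a\psi\,dF+\int_{-\infty}^aw\,\psi'\,dF-af(a)\psi(a)\Big],
\]
and it must be nonpositive. The choices $\psi=\pm1$ give $\alpha_1(p_1)-1=\beta(a)$. For $\psi=(w-t)^+$, integration by parts turns the bracket into the left side of \eqref{eq:stable}. So $a$ is stable, and letting $L\to\infty$ shows that $a^\circ$ is stable.

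\medskip\noindent{\bf Step 3: reaching every point.}
By \eqref{eq:psi}, $\max M_\theta\le\min M_{\theta'}$ whenever $\theta<\theta'$. Hence $M_\theta$ is a singleton for all but countably many $\theta$.

Suppose that some $M_\theta$ contains $a<a'=\max M_\theta$. As $\theta'\downarrow\theta$ through values with a unique maximizer, that maximizer decreases to $a'$. So $a'$ is stable. But $\Psi_\theta(a)=\Psi_\theta(a')$ and $\alpha(a')=\theta$ give
\[
\int_a^{a'}F\beta\,dw=\theta\int_a^{a'}S\,dw>\theta\,\frac{S(a')}{F(a')}\int_a^{a'}F\,dw=\beta(a')\int_a^{a'}F\,dw,
\]
contradicting \eqref{eq:stable}.

The maximizer is therefore unique for every $\theta\in(0,1)$, and so continuous in $\theta$. It tends to $\ell$ as $\theta\downarrow0$ and to $m$ as $\theta\uparrow1$, because these are the unique maximizers of $\Psi_0$ and $\Psi_1$ on $[\ell,m]$. Every point of $(\ell,m)$ thus equals $a^\circ$ for some $\theta$ and is stable.\hfill$\blacksquare$

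\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call a marginal \emph{interior} if it satisfies ME, $\uz_i<0$, and $\beta_i$ is strictly increasing on $(0,m_i)$. For interior marginals we require continuity of the density only on $(0,\oz_i)$. Both marginals are interior until Section~\ref{app:approx}.

Since $\alpha_i$ is monotone and $f_i$ is integrable, $\alpha_i(0+)=0$. Hence $\beta_i$ and $zf_i(z)$ also tend to $0$ as $z\downarrow0$, and we give all three the value $0$ at zero. We have $\alpha_i<1$ below $m_i$ and $\alpha_i(m_i)=1$. If $\oz_i<\infty$, then $\alpha_i\to\infty$ at $\oz_i$, and we set $\alpha_i=\infty$ from there on. If $\oz_i=\infty$, the finite mean implies that $\alpha_i>1$ eventually.

\subsubsection{The modified measure}

Fix prices that satisfy \eqref{eq:foc} with $a_i\in[0,m_i]$. Then $p_i\in[m_i,\oz_i)$. Also $d:=p_1-a_1=p_2-a_2$ is positive, since otherwise $a_i=p_i=m_i$ for both $i$, which violates \eqref{eq:foc}. Define
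\begin{equation}\label{eq:j}
j_i(z)=\begin{cases}
\max\{zf_i(z),\ \beta_i(a_i)F_i(z)\}&\text{if }z\le m_i,\\
\min\{zf_i(z),\ \alpha_i(p_i)S_i(z)\}&\text{if }z\ge m_i.
\end{cases}
\end{equation}
By ME, $j_i$ equals $\beta_i(a_i)F_i$ below $a_i$, equals $zf_i$ on $[a_i,p_i]$, and equals $\alpha_i(p_i)S_i$ above $p_i$.

Write $j_i=A_iS_i$, with $A_i=\alpha_i(p_i)$ above $p_i$. The function $A_i$ is continuous, nonnegative and nondecreasing. It satisfies $A_i<1$ below $m_i$ and $A_i(m_i)=1$. So $j_i$ is continuous, has bounded variation, and vanishes at $\pm\infty$. We have $dj_i=S_i\,dA_i-A_i\,dF_i$ everywhere, and $dj_i=F_i\,d\beta_i+\beta_i\,dF_i$ on $[a_i,m_i]$. Therefore
\begin{equation}\label{eq:dj}
\begin{aligned}
dj_i&\ge-\alpha_i(p_i)\,dF_i&&\text{on }\mathbb R,\text{ with equality above }p_i,\\
dj_i&\ge\beta_i(a_i)\,dF_i&&\text{on }(-\infty,m_i],\text{ with equality below }a_i.
\end{aligned}
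\end{equation}
Define the finite signed measure
\[
\nu=-\big(dj_1\otimes dF_2+dF_1\otimes dj_2+dF_1\otimes dF_2\big).
\]
Combining \eqref{eq:foc} and \eqref{eq:dj} gives, as measures,
\begin{equation}\label{eq:sign}
\nu\le0\ \text{ on }\{z_1\le m_1\}\cup\{z_2\le m_2\},\qquad \nu=0\ \text{ on }\W_1\cup\W_2.
\end{equation}

A set $U$ is \emph{upper} if $z\in U$ and $z'\ge z$ imply $z'\in U$. \emph{Lower} sets are defined symmetrically. The boundary of an upper set meets all but countably many horizontal lines in at most one point. The factors of $\nu$ have no atoms, so such boundaries are null and we ignore them.

Let $c_1(w)=\inf\{v:(v,w)\in U\}$ and $c_2(v)=\inf\{w:(v,w)\in U\}$ be the row and column thresholds of $U$. Both are nonincreasing. Fubini's theorem gives
\begin{align}
\nu(U)&=\int S_1(c_1(w))\Big[\big(A_1(c_1(w))-1\big)\,dF_2(w)-dj_2(w)\Big]\label{eq:row}\\
&=\E\Big[\I_U(z)\,\big(A_1(c_1(z_2))+A_2(c_2(z_1))-1\big)\Big].\label{eq:flux}
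\end{align}
For $U=\Y$ the finite thresholds lie in $[a_i,p_i]$, where $A_i=\alpha_i$. So $\nu(\Y)$ is the left side of \eqref{eq:focP} minus its right side.

\subsubsection{Cutting and stretching}

\begin{lemma}\label{lem:cut}
If $U$ is upper and $\nu(U)\ge0$, then $\nu(U\cap\{z_i\ge s\})\ge0$ for every $s$ and $i$.
\end{lemma}

\begin{proof}
If $s\le m_i$, the removed part has nonpositive mass by \eqref{eq:sign}. If $s>m_i$, the remaining set has $c_i>m_i$, so $A_i(c_i)\ge1$ and \eqref{eq:flux} is nonnegative.
\end{proof}

Let $Q=[a_1,\infty)\times[a_2,\infty)$. Let $U,U'\subseteq Q$ be upper sets with row thresholds $c$ and $c'$, where $c$ is finite on $[a_2,\infty)$. We call $U'$ a \emph{horizontal stretch} of $U$ if
\[
c'(w)-a_1=\lambda(w)\,\big(c(w)-a_1\big)\qquad\text{for all }w\ge a_2,
\]
where $\lambda$ is nonincreasing with values in $[1,\infty]$, and is infinite only where $c>a_1$. Vertical stretches are defined in the same way using columns.

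\begin{lemma}\label{lem:stretch}
Let $U'$ be a horizontal or vertical stretch of $U$. If $\nu(U)\ge0$, then $\nu(U')\ge0$. If $\nu(U)>0$ and $U'\supseteq\Y$, then $\nu(U')>0$.
\end{lemma}

\begin{proof}
Consider a horizontal stretch. Let $\rho(w)=S_1(c'(w))/S_1(c(w))\in[0,1]$, with $\rho=0$ where the numerator vanishes. This happens on an initial interval of rows. Elsewhere,
\[
-\log\rho(w)=\int_1^{\lambda(w)}\eta\big(t\,(c(w)-a_1)\big)\,\frac{dt}{t},\qquad
\eta(y)=\frac{y}{a_1+y}\,\alpha_1(a_1+y),
\]
with $\eta(0)=0$. The function $\eta$ is nonnegative and nondecreasing, while $\lambda$ and $c$ are nonincreasing. So $\rho$ is nondecreasing. Since $A_1(c')\ge A_1(c)$, formula \eqref{eq:row} gives
\[
\nu(U')\ge\int\rho\,S_1(c)\big[(A_1(c)-1)\,dF_2-dj_2\big]
=\int_0^1\nu\big(U\cap\{\rho(z_2)>\tau\}\big)\,d\tau .
\]
The integrand is nonnegative by Lemma~\ref{lem:cut}. If $U'\supseteq\Y$, then $c'\le p_1$ and $\rho\ge S_1(p_1)>0$. The integrand then equals $\nu(U)$ for all $\tau<S_1(p_1)$.
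\end{proof}

\begin{lemma}\label{lem:convex}
Suppose that $\nu(\Y)=0$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Every closed convex upper set $U\subseteq\Y$ has $\nu(U)\ge0$.
\item Every closed convex lower set $C$ has $\nu(\Z\setminus C)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $y_i=z_i-a_i$, so that $Q=\mathbb R^2_+$. Let $\Y_s=\{y\in Q:y_1+y_2\ge s\}$, so that $\Y=\Y_d$. For $0<s\le s'$, one horizontal and one vertical stretch with constant factor $s'/s$ take $\Y_s$ to $\Y_{s'}$.

We also use the following observation. Let $0<w^\circ\le s$, and let $g:[0,w^\circ]\to[0,\infty]$ be convex with $g(w^\circ)=0$. Then
\begin{equation}\label{eq:ratio}
\frac{g(w)}{s-w}=\frac{g(w)}{w^\circ-w}\cdot\frac{w^\circ-w}{s-w}
\quad\text{is nonincreasing on }[0,w^\circ),
\end{equation}
because both factors are nonnegative and nonincreasing.

(i) Let $U$ be nonempty, and let $y^\circ$ minimize $y_1+y_2$ on $U$, with value $s\ge d$. By Lemma~\ref{lem:stretch}, $\nu(\Y_s)\ge0$. The row threshold $c$ of $U$ is convex and satisfies $c(w)\ge s-w$, with equality at $w=y_2^\circ$. By \eqref{eq:ratio}, $c(w)/(s-w)$ is nonincreasing on $[0,y_2^\circ)$.

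Let $V$ agree with $U$ on the rows below $y_2^\circ$ and with $\Y_s$ on the other rows. Then $V$ is a horizontal stretch of $\Y_s$. It agrees with $U$ on the columns to the right of $y_1^\circ$, and with $\Y_s$ on the columns to the left. The same argument applied to columns shows that $U$ is a vertical stretch of $V$. Lemma~\ref{lem:stretch} gives $\nu(U)\ge0$.

(ii) By \eqref{eq:sign}, $\nu\le0$ outside $Q$. Let $T=\Z\cap Q=\{y\in Q:y_1+y_2\le d\}$ and $K=(C\cap T)\cup\{0\}$. Since $\nu(\Y)=0$, it suffices to show that $\nu(Q\setminus K)\le0$. The sets $(1-\varepsilon)K+\varepsilon T$ are compact, convex and lower within $Q$, and they decrease to $K$ as $\varepsilon\downarrow0$. We may therefore assume that $K$ contains a neighborhood of $0$ in $Q$.

Let $y^\circ$ maximize $y_1+y_2$ on $K$, with value $s\in(0,d]$. On $[0,y_2^\circ]$, the row threshold $c$ of $Q\setminus K$ is concave and satisfies $c(w)\le s-w$, with equality at $y_2^\circ$. It is positive for $w<y_2^\circ$. By \eqref{eq:ratio} with $g(w)=s-w-c(w)$, the ratio $(s-w)/c(w)$ is nonincreasing on $[0,y_2^\circ)$.

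Replacing the rows of $Q\setminus K$ below $y_2^\circ$ by those of $\Y_s$ is thus a horizontal stretch. It leaves the columns to the left of $y_1^\circ$ unchanged. Replacing those columns in the same way is a vertical stretch, and yields $\Y_s$. Two more stretches yield $\Y$. All these sets contain $\Y$. If $\nu(Q\setminus K)$ were positive, Lemma~\ref{lem:stretch} would give $\nu(\Y)>0$, a contradiction.
\end{proof}

\subsubsection{Verification and existence}

\begin{lemma}\label{lem:verify}
For interior marginals, every solution of \eqref{eq:foc}--\eqref{eq:focP} with $a_i\in[0,m_i]$ is optimal.
\end{lemma}

\begin{proof}
Let $u^*$ be the utility function of the menu, let $u$ be any feasible utility function, and put $\varphi=u-u^*$. Where $z_i<a_i$, we have $\partial_iu^*=0$, so $\partial_i\varphi\ge0$, and also $z_if_i\le j_i$. Where $z_i>p_i$, we have $\partial_iu^*=1$, so $\partial_i\varphi\le0$, and also $z_if_i\ge j_i$. In between, $z_if_i=j_i$. Hence
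\[
\Pi(u)-\Pi(u^*)\le\int\big(j_1f_2\,\partial_1\varphi+f_1j_2\,\partial_2\varphi-f_1f_2\,\varphi\big)\,dz=\int\varphi\,d\nu.
\]
The integration by parts is valid because $\varphi$ is Lipschitz, while finite means imply that $|z|j_i(z)\to0$ at $\pm\infty$ and that $|\nu|$ has a finite first moment.

By \eqref{eq:sign}, only $\Z$ and $\Y$ contribute, and $\nu(\Y)=0$ by \eqref{eq:focP}. On $\Z$, $\varphi=u$ is nonnegative, convex and nondecreasing. Lemma~\ref{lem:convex}(ii) gives
\[
\int_\Z\varphi\,d\nu=\int_0^\infty\nu\big(\Z\setminus\{u\le\tau\}\big)\,d\tau\le0.
\]
On $\Y$, $\varphi=u-z_1-z_2+P$ is convex and nonincreasing, so it is bounded above by some $\overline\varphi$. Lemma~\ref{lem:convex}(i) gives
\[
\int_\Y\varphi\,d\nu=\overline\varphi\,\nu(\Y)-\int_{-\infty}^{\overline\varphi}\nu\big(\Y\cap\{\varphi\le\tau\}\big)\,d\tau\le0.
\]
Thus $\Pi(u)\le\Pi(u^*)$.
\end{proof}

\begin{lemma}\label{lem:exist}
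For interior marginals, \eqref{eq:foc}--\eqref{eq:focP} have a solution with $a_i\in[0,m_i]$.
\end{lemma}

\begin{proof}
Label the items so that $m_1\ge m_2$, and let $P\ge m_1$. On $[0,m_1]$, the function $a\mapsto1+\beta_1(a)-\alpha_2(P-a)$ is continuous into $[-\infty,\infty)$, strictly increasing where finite, and nonpositive at $0$. It has a zero $a_1(P)$, necessarily unique, exactly when $\alpha_2(P-m_1)\le1+\beta_1(m_1)$. Define $a_2(P)$ symmetrically.

Both zeros exist at $P=m_1$. They continue to exist, and are continuous in $P$, either on $[m_1,\infty)$ or on an interval $[m_1,\overline P]$ at whose right end some $a_i$ equals $m_i$. Let $\Delta(P)$ be the corresponding value of $\nu(\Y)$. It is continuous by \eqref{eq:flux} and bounded convergence. We show that it has a zero.

At $P=m_1$ we have $a_2=0$ and $p_1=m_1$. The part of $\Y$ with $z_1\ge m_1$ is $[m_1,\infty)\times[0,\infty)$. It has mass zero by \eqref{eq:flux}, since $A_1(m_1)=1$ and $A_2(0)=0$. The rest has nonpositive mass by \eqref{eq:sign}. So $\Delta(m_1)\le0$.

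If the interval is bounded, then at $\overline P$ we have $\Y\subseteq\{z_i\ge m_i\}$ for some $i$. So $\Delta(\overline P)\ge0$ by \eqref{eq:flux}.

If it is unbounded, both $\alpha_i$ are bounded by a constant $\overline\alpha$, and $\oz_1=\oz_2=\infty$. Choose $M>m_1$ and $\delta>0$ with $\alpha_i(M)\ge1+\delta$ for both $i$, and let $P>2M$. On $\Y$, the integrand in \eqref{eq:flux} is at least $\delta$ if some $z_i\le P-M$, and at least $-1$ otherwise. Hence
\[
\Delta(P)\ge\delta\,\Pr(m_1\le z_1\le P-M)\,S_2(P)-S_1(P-M)\,S_2(P-M).
\]
Since $S_2(P)\ge(1-M/P)^{\overline\alpha}S_2(P-M)$, this is positive for large $P$.
\end{proof}

\subsubsection{General marginals}\label{app:approx}

We approximate an ME density $f$ by interior densities $f^n$, dropping the index $i$.

If $\uz\le0$, let $f^n$ be proportional to $f+\frac1n\I_{(-1,0]}$. This leaves $\alpha$ and $m$ unchanged. It multiplies $\beta$ by the strictly increasing factor $F/(F+1/n)$, so $f^n$ is interior.

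If $\uz>0$, then $m=\uz$. Otherwise (b) would bound $(\log F)'$ near $\uz$, contradicting $F(\uz)=0$. Thus $\alpha(\uz+)\in[1,\infty)$, and $f(\uz+)$ is positive and finite. Let $f^n$ be proportional to
\[
f+f(\uz+)\,(z/\uz)^n\,\I_{(0,\uz]}+\tfrac1n\,\I_{(-1,0]}.
\]
Its elasticity of demand increases on $(0,\uz]$ up to $\alpha(\uz+)$ and equals $\alpha$ above $\uz$. Below $\uz$ it tends to zero pointwise. So $m^n\le\uz$ and $m^n\to\uz$. On $(0,\uz]$, the elasticity of non-buyers has the form $(n+1)Cz^{n+1}/(Cz^{n+1}+1/n)$ with $C>0$, which is strictly increasing. So $f^n$ is interior.

In both cases $\int(1+|z|)\,|f^n-f|\,dz\to0$. Hence the associated revenues satisfy $\Pi^n(u)\to\Pi(u)$ for each feasible $u$. The convergence is uniform over posted price menus with nonnegative prices, whose payments lie in $[0,z_1^++z_2^+]$.

Let $u^n$ be the optimal menus given by Lemmas~\ref{lem:verify} and~\ref{lem:exist}. Their incremental prices $a_i^n\in[0,m_i^n]$ are bounded. If $P^n\to\infty$ along a subsequence, all three prices would diverge and revenue would tend to zero, contradicting optimality. So the prices are bounded.

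Along any subsequence on which the prices converge, let $u^*$ be the limit menu. Ties have probability zero, so dominated convergence gives $\Pi(u^n)\to\Pi(u^*)$. For every feasible $u$,
\[
\Pi(u)=\lim\Pi^n(u)\le\lim\Pi^n(u^n)=\Pi(u^*).
\]
The inequalities $0\le a_i^n\le m_i^n\le p_i^n$ pass to the limit.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:odds}}\label{app:odds}

Let $G$ and $g$ be the distribution function and density of $x_2$, and let $\gamma=g/(G(1-G))$. Condition (i) says that $\gamma$ is nondecreasing. The case $k\le|\overline x_2|$ was settled in Section~\ref{sec:model}, so let $k>|\overline x_2|$. Write $R^k(x)=(x+k)(1-G(x))$, and call its maximizers \emph{monopoly cutoffs}. At the net value $x+k$, the two elasticities are
\begin{equation}\label{eq:odds}
\alpha^k(x)=\gamma(x)\,(x+k)\,G(x),\qquad \beta^k(x)=\gamma(x)\,R^k(x).
\end{equation}

\noindent(i)$\Rightarrow$(ii). By \eqref{eq:odds}, $\alpha^k$ is strictly increasing at positive net values. So $R^k$, and hence $\beta^k$, is strictly increasing below the monopoly cutoff. Thus $z_2$ satisfies ME, and Theorem~\ref{thm:main} applies.

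\medskip\noindent(ii)$\Rightarrow$(i). By Proposition~\ref{prop:nec}, for every $k$ the function $\beta^k$ is nondecreasing between $\max\{\underline x_2,-k\}$ and the lowest monopoly cutoff.

We first show that the cutoff is unique. Suppose that $x<x'$ are both cutoffs at $k$. By revealed preference, every cutoff at $k'<k$ is at least $x'$. Letting $k'\uparrow k$ shows that $\beta^k$ is nondecreasing up to $x'$. Then $\alpha^k=\beta^kG/(1-G)$ is strictly increasing up to $x'$, where it equals $1$. So $R^k(x)<R^k(x')$, a contradiction.

The cutoff is therefore continuous in $k$. It tends to $\overline x_2$ as $k\downarrow|\overline x_2|$ and to $\underline x_2$ as $k\to\infty$. So each $x\in(\underline x_2,\overline x_2)$ is the cutoff for some $k$. For that $k$, the derivative of $R^k$ vanishes at $x$, and \eqref{eq:odds} gives
\[
\frac{\gamma(x)}{\gamma(x-\delta)}\ge\frac{R^k(x-\delta)}{R^k(x)}=1-o(\delta)\qquad\text{as }\delta\downarrow0.
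\]
The continuous function $\log\gamma$ thus has a nonnegative lower left Dini derivative everywhere. It is therefore nondecreasing.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

A concave function cannot tend to $+\infty$ at a finite point, so $\underline x_2=-\infty$. By \eqref{eq:odds}, $z_2$ is interior for every $k>|\overline x_2|$, and its monopoly cutoff $M^k$ is strictly decreasing in $k$.

First let $z_1$ be interior as well. Take solutions from Lemma~\ref{lem:exist} at $k<k'$, and mark objects at $k'$ by primes. Work in the coordinates $(x_1,x_2)$, and put $\xi=a_2-k=p_{sb}-p_g$. Then
\begin{equation}\label{eq:split}
p_{sb}=p_1+\xi=a_1+p_b,
\end{equation}
and \eqref{eq:foc} reads $\alpha_1(p_1)=1+\beta^k(\xi)$ and $\alpha^k(p_b)=1+\beta_1(a_1)$.

If $\xi'\ge\xi$, then $-k'<\xi\le\xi'\le M^{k'}$, so $\beta^{k'}(\xi')\ge\beta^{k'}(\xi)>\beta^k(\xi)$. If $p_b'\ge p_b$, then $\alpha^{k'}(p_b')>\alpha^k(p_b)$. Hence
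\begin{equation}\label{eq:impl}
\xi'\ge\xi\ \Longrightarrow\ p_1'>p_1,\qquad p_b'\ge p_b\ \Longrightarrow\ a_1'>a_1.
\end{equation}

Suppose that $p_{sb}'\ge p_{sb}$. By \eqref{eq:split} and \eqref{eq:impl}, $p_1'>p_1$ and $a_1'>a_1$. By \eqref{eq:foc}, all four constants $\alpha_i(p_i)$ and $\beta_i(a_i)$ are then weakly larger at $k'$. So \eqref{eq:j} gives $A_1'\ge A_1$. It also gives $A_2'\ge A_2$, as functions of $x_2$, outside $[M^{k'},M^k]$. On that interval, $A_2'\ge1\ge A_2$. Moreover, $A_2'>A_2$ in a neighborhood of $M^{k'}\in[\xi',p_b']$.

Let $H=\{x_1+x_2\ge p_{sb}'\}$. As $x_1$ ranges over $(a_1',p_1')$, the column threshold of $H$ ranges over $(\xi',p_b')$. Formula \eqref{eq:flux} therefore gives $\nu'(H)>\nu(H)$. But $\Y'\subseteq H\subseteq\Y'\cup\W_1'\cup\W_2'$, so $\nu'(H)=0$. Also $H\subseteq\Y\cup\W_1\cup\W_2$, so $\nu(H)=\nu(H\cap\Y)\ge0$ by Lemma~\ref{lem:convex}(i). This is a contradiction.

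Thus $p_{sb}'<p_{sb}$. Now \eqref{eq:split} and \eqref{eq:impl} give $\xi'<\xi$ and $p_b'<p_b$.

For a general ME valuation, use the approximations of Section~\ref{app:approx} for $z_1$. They do not depend on $k$. The resulting functions $p_{sb}^n$, $p_b^n$ and $\xi^n$ are decreasing in $k$, and for each $k$ they are bounded in $n$. By Helly's selection theorem, a subsequence converges at every $k$. The limits are nonincreasing in $k$, and by Section~\ref{app:approx} they define optimal menus.

Finally, up to ties, a type receives ads exactly when $x_2$ exceeds the median of $\xi$, $p_{sb}-x_1$ and $p_b$. This median is nonincreasing in $k$.\hfill$\blacksquare$

\subsection{Verification in Example~\ref{ex:ME}}\label{app:ex}

\noindent(i) The function $t\mapsto e^tf(e^t)$ is log-convex. So is $F(e^t)=\int_0^\infty e^{t-s}f(e^{t-s})\,ds$, as an integral of log-convex functions. Hence $\beta$ is nondecreasing on the whole support, and so is $\alpha=\beta F/S$.

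\medskip\noindent(ii) In both cases $\alpha$ is nondecreasing and at least $1$, so the value is covered.

\medskip\noindent(iii) The ratio $f/(FS)$ is constant, so the argument following \eqref{eq:odds} applies.

\medskip\noindent(iv) Normalize the variance to one. Let $\mu$ be the mean, let $t=z-\mu$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $h=\phi/(1-\Phi)$ and $e(t)=t+\phi(t)/\Phi(t)=\int_{-\infty}^t\Phi(s)\,ds/\Phi(t)$. Both are positive and increasing by log-concavity, and $h(0)=e(0)=\sqrt{2/\pi}$. We have $\alpha=zh(t)$, which is increasing, and
\[
z\beta'(z)/\beta(z)=1-z\,e(t).
\]

We claim that $h(t)-e(t)$ has the sign of $t$. It has the sign of the odd function $N=\phi\,(2\Phi-1)-t\,\Phi(1-\Phi)$. Here $N'=2\phi^2-\Phi(1-\Phi)$ and $N''=\phi\,(2\Phi-1-4t\phi)$. The last bracket vanishes at $0$, has derivative $\phi\,(4t^2-2)$, and tends to $1$. So on $(0,\infty)$, $N''$ is first negative and then positive. Since $N'(0)>0=N'(\infty)$, $N'$ is first positive and then negative. Since $N(0)=N(\infty)=0$, we get $N>0$ on $(0,\infty)$, which proves the claim.

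Suppose that $\mu\le\sqrt{\pi/2}$. For $0<z\le\mu$, we have $z\,e(t)\le\mu\,e(0)\le1$. For $\max\{\mu,0\}<z<m$, we have $z\,e(t)\le zh(t)<1$. So ME holds. If instead $\mu>\sqrt{\pi/2}$, then $m<\mu$. At $z=m$ we get $z\,e(t)>zh(t)=1$, so $\beta$ is decreasing just below $m$ and ME fails.

\end{document}
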